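# Inclusion PSC Is Incompatible with Pareto Efficiency in Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

## Abstract

Aziz and Lee introduced Inclusion PSC (IPSC), a proportionality axiom for participatory budgeting (PB) that can always be satisfied. For approval-based multi-winner voting, they showed that a Pareto efficient rule satisfies it. We show that no rule for PB can do the same when voters value the money spent on the projects they approve. We construct approval instances with $n$ equally weighted voters in which every IPSC outcome is strictly worse for every voter than some other feasible outcome, and worse by a factor of $n-60$ for all but 99 voters. For approval ballots and equal weights, we determine the worst-case welfare loss of the best IPSC outcome against its Pareto improvements: it is a factor of $n$, up to an additive constant. The incompatibility persists if each group's entitlement is multiplied by any factor above $6/7$. In contrast, an efficient IPSC outcome always exists for strict, possibly truncated, rankings.

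## 1 Introduction

In participatory budgeting (PB), voters choose which projects to fund from a common budget. Two requirements are natural. The outcome should be *proportional*, so that a group with similar preferences controls its share of the money. It should also be *efficient*, so that no other way of spending the budget helps some voter and hurts none.

Aziz and Lee (2021) formalized proportionality for PB with ordinal preferences through two axioms. Comparative PSC (CPSC) forces the outcome to have maximal cost, but it cannot always be satisfied. Inclusion PSC (IPSC) can always be satisfied and implies exhaustiveness, a weak form of efficiency. For approval-based multi-winner voting they obtained more: Proportional Approval Voting (PAV) satisfies IPSC, and PAV is Pareto efficient. In that setting IPSC is now known as PJR+ (Brill and Peters 2023).

We ask whether exhaustiveness can be improved to Pareto efficiency in PB. IPSC measures representation by the money spent on a group's projects, and we measure efficiency in the same way. For approval ballots, this is the standard model of cost utilities.

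For extended justified representation (EJR), the question is easy, because a Pareto improvement of an EJR outcome still satisfies EJR. IPSC is different. It depends on which projects are left out, so a Pareto improvement can destroy it. We show that this can be unavoidable.

| | Approval ballots | Strict rankings | Weak rankings |
|---|---|---|---|
| Multi-winner | Yes (PAV) | Yes (Prop. 6) | Open |
| PB | **No (Prop. 3)** | **Yes (Prop. 6)** | **No (Prop. 3)** |

*Table 1: Does an efficient IPSC outcome always exist?*

**Contributions.** We first construct approval instances in which, for every IPSC outcome, some feasible outcome is strictly better for all voters. The conclusion extends to every stronger axiom, including EJR+ up to any project.

We then measure the conflict in two ways, both for equally weighted voters. First, with approval ballots, IPSC can force the voters to forgo a Pareto improvement that multiplies total welfare by $n-O(1)$. This is tight: some IPSC outcome always limits the factor to $n+2$. Second, efficiency remains unattainable if entitlements are scaled by any $\theta>6/7$. A known result on the approximate core shows that it becomes attainable at $\theta=1/32$.

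Finally, we show that the impossibility needs ties. For strict rankings, which may be truncated, an efficient IPSC outcome exists for all costs and voter weights.

## 2 Related Work

IPSC extends Dummett's (1984) proportionality for solid coalitions. Brill and Peters (2023) strengthened its approval version to EJR+, and extended that axiom to PB as EJR+ up to any project. Aziz et al. (2025) showed that IPSC is compatible with committee monotonicity in multi-winner voting.

The closest work to ours is by Maly (2023), who showed that the core can be empty for approval ballots with cost utilities. We borrow his template of a cycle of three deviations, with private projects that tie up the remaining money. For cost utilities, our impossibility implies his (Corollary 1), but his instance does have an efficient IPSC outcome (Example 2). We need deviations that are also cheapest ways of meeting a group's demands, and a device that turns them into unanimous improvements.

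Peters and Skowron (2020) showed that priceability conflicts with efficiency already in multi-winner voting, where IPSC does not. Peters, Pierczyński, and Skowron (2021) showed that PAV loses its proportionality when costs differ, although EJR outcomes still exist. Peters, Vaish, and Yadav (2026) study efficient EJR+ committees, and they discuss a recent counterexample for the stronger notion of fractional Pareto optimality. Our dominating outcomes are integral.

On the positive side, the core is non-empty in approval-based multi-winner voting (Becker, Greger, and Peters 2026), and it can be satisfied up to one project in PB (Skowron 2026). Jiang, Munagala, and Wang (2020) proved that a constant-factor approximate core exists for all monotone preferences. Song and Nguyen (2026) improved the constant. We know of no earlier result that separates IPSC, PJR+ or EJR+ from integral Pareto efficiency in PB.

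## 3 Preliminaries

There is a set $N$ of $n$ voters, a set $C$ of projects with costs $w(c)>0$, and a budget limit $L$. Voter $i$ has weight $b_i>0$, where $\sum_i b_i=n$. The *entitlement* of a group $N'$ is $e(N')=\sum_{i\in N'}b_iL/n$. We write $w(W)$ for the total cost of an outcome $W\subseteq C$. The outcome is *feasible* if $w(W)\le L$. A feasible outcome is *exhaustive* if no further project fits.

Voter $i$ ranks a set $A_i\subseteq C$, possibly with ties. The unranked projects form the last class of her weak order $\succsim_i$. Her *top sets* are the sets $\{d: d\succsim_i c\}$ for $c\in A_i$. Her ranking is *strict* if it has no ties within $A_i$. It is an *approval ballot* if all of $A_i$ is tied, and in that case her utility is $u_i(W)=w(W\cap A_i)$.

A group $N'$ *solidly supports* $C'$ if each member weakly prefers every project in $C'$ to every project outside it. We then write
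$$\bar C'=\{d : d\succsim_i c' \text{ for some } i\in N',\ c'\in C'\}$$
for $C'$ together with its periphery.

**Definition 1 (Claims and IPSC).** Let $\theta\in(0,1]$. A *$\theta$-claim* against $W$ consists of a non-empty group $N'$, a set $C'\subseteq\bigcap_{i\in N'}A_i$ that $N'$ solidly supports, and a project $c\in C'\setminus W$ such that
$$w(W\cap\bar C')+w(c)\le\theta\, e(N').$$
A feasible outcome with no $\theta$-claim is *$\theta$-claim-free*. It satisfies *$\theta$-IPSC* if it is also exhaustive. We omit $\theta$ when $\theta=1$.

For $\theta=1$, this is the axiom of Aziz and Lee (2021). They also allow $C'$ to contain unranked projects. In that case $\bar C'=C$, so the requirement follows from exhaustiveness, which their axiom implies (their Proposition 2).

For approval ballots, a $\theta$-claim is simply a group $N'$ and a project $c\in\bigcap_{i\in N'}A_i\setminus W$ with
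$$w\Big(W\cap\bigcup_{i\in N'}A_i\Big)+w(c)\le\theta\,e(N').$$

**Definition 2 (Efficiency).** An outcome $V$ *weakly dominates* $W$ if $w(V\cap U)\ge w(W\cap U)$ for every top set $U$ of every voter. It *dominates* $W$ if at least one of these inequalities is strict. A feasible outcome is *efficient* if no feasible outcome dominates it.

For approval ballots, this is Pareto efficiency with respect to the utilities $u_i$. Every feasible outcome is weakly dominated by an efficient one. Adding projects within the budget preserves efficiency and creates no claim. Hence an efficient $\theta$-IPSC outcome exists if and only if an efficient $\theta$-claim-free outcome exists. Our negative results do not use exhaustiveness.

## 4 Proportionality and Efficiency in PB with Approval Ballots

We begin with two examples that show what a counterexample has to achieve.

**Example 1 (A Pareto improvement can destroy IPSC).** Two voters are entitled to 5 each. Voter 1 approves three projects, of costs 1, 2 and 4. Voter 2 approves two other projects, of costs 5 and 6. We name the projects by their costs.

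The outcome $\{1,2,5\}$ satisfies IPSC and gives utilities $(3,5)$. Both voters prefer $\{4,6\}$, but there voter 1 has a claim for project 1. Honoring this claim leads to $\{1,4,5\}$, which is efficient and satisfies IPSC. In a counterexample, every such repair must be dominated in turn.

**Example 2 (An empty core is not enough).** In Maly's (2023) instance, three voters are entitled to 5 each. Each pair has a joint project of cost 8, and each voter has private projects of costs 2 and 5. The core is empty.

Now fund the joint project of voters 1 and 2, the cheap project of voter 1, and the expensive project of voter 3. There is no claim. No other feasible outcome gives utilities of at least $(10,8,5)$, so this outcome is efficient.

### 4.1 Main Construction

Our instances are built from the following component. Throughout the construction, $L$ is chosen so that $\theta\,e(\{i\})=1/5$ for every voter $i$.

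**Definition 3 (Town).** Let $h\ge3$ be an integer. A *town* has $30h+9$ voters, divided into four blocks, and nine projects.

| Block | Voters | $\theta\,e(\text{block})$ | Approved projects |
|---|---|---|---|
| $X$ | $15h+1$ | $3h+\frac15$ | $x,q_1,q_2,s,t$ |
| $Y_1$ | $5h+1$ | $h+\frac15$ | $y_1,q_1,r,t$ |
| $Y_2$ | $5h+1$ | $h+\frac15$ | $y_2,q_2,r,t$ |
| $Z$ | $5h+6$ | $h+1+\frac15$ | $z,r,s,t$ |

| Project | $x,y_1,y_2$ | $z$ | $q_1,q_2$ | $r$ | $s$ | $t$ |
|---|---|---|---|---|---|---|
| Cost | $h$ | $h+1$ | $2h$ | $3h+1$ | $4h-1$ | $\frac15$ |

The town has three *proposals* $(S_j,B_j)$:
$$\begin{aligned}
S_1&=X\cup Y_1\cup Y_2, & B_1&=\{q_1,q_2\},\\
S_2&=Y_1\cup Y_2\cup Z, & B_2&=\{r\},\\
S_3&=X\cup Z, & B_3&=\{s\}.
\end{aligned}$$

The proposals form a cycle. Among cheap outcomes that satisfy every block, $B_1$ beats those containing $s$, $B_2$ beats the others that contain both $q_1$ and $q_2$, and $B_3$ beats the rest. Moreover, $B_j$ is a cheapest way of satisfying the blocks of $S_j$. With only $w(B_j)$ to spend, these blocks cannot be satisfied while also funding the small project $t$.

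**Proposition 1.** *Consider a single town and a set $F$ of its projects.*

*(i) If no block has a $\theta$-claim against $F$ and $w(F)<7h-1$, then there is a $j$ such that $u_i(F)\le u_i(B_j)-\frac45$ for all $i\in S_j$.*

*(ii) If no union of blocks of $S_j$ has a $\theta$-claim against $F$, then $w(F)>w(B_j)$.*

Part (i) says that one group would like to switch to its proposal. To make everyone else agree, we offer them a project that costs exactly the rest of the budget. Part (ii) ensures that no proportional outcome contains this project.

**Definition 4 (City).** A *city* consists of one or more disjoint towns with the same $h$, together with $m\ge0$ *outsiders*. Each outsider approves a private project of cost $\frac15$. All $n$ voters have weight 1, and we require that $L=n/(5\theta)$ is at least $13h$.

For each proposal $(S_j,B_j)$ of each town, there is a *large project* of cost $L-w(B_j)$. It is approved by exactly the voters of the city who are not in $S_j$.

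**Proposition 2.** *Let $W$ be a $\theta$-claim-free outcome of a city. Then $W$ contains no large project, and it contains every outsider's private project. Suppose further that $W$ spends less than $7h-1$ on the projects of some town. Then that town has a proposal $(S_j,B_j)$, with large project $P$, such that the feasible outcome $V=B_j\cup\{P\}$ satisfies*
$$u_i(V)\ge u_i(W)+\tfrac45\ \text{ for } i\in S_j,\qquad u_i(V)\ge L-4h>u_i(W)\ \text{ for } i\notin S_j.$$

### 4.2 The Impossibility

A city with one town gives our main result.

**Proposition 3 (IPSC is incompatible with efficiency).** *For every $n\ge200$, there is an approval instance with $n$ equally weighted voters with the following property. For every claim-free outcome $W$, and hence for every IPSC outcome, there is a feasible outcome $V$ such that*

*(i) $u_i(V)>u_i(W)$ and $u_i(V)\ge\frac{15}{14}u_i(W)$ for every voter $i$, and*

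*(ii) $u_i(V)\ge(n-60)\,u_i(W)$ for all but 99 voters.*

The result applies to stronger axioms as well. An outcome $W$ satisfies *EJR+ up to any project* (Brill and Peters 2023) if, whenever a non-empty group $N'$ commonly approves some $c\notin W$, some member has $u_i(W)+w(c)>e(N')$. It is in the *core* if there is no non-empty group $N'$ and set $B$ with $w(B)\le e(N')$ and $u_i(B)>u_i(W)$ for all $i\in N'$.

**Corollary 1.** *With approval ballots and cost utilities, no PB rule is efficient and satisfies EJR+ up to any project. Moreover, the core is empty in the instances of Proposition 3.*

*Proof.* A claim $(N',c)$ violates EJR+ up to any project, because $u_i(W)\le w(W\cap\bigcup_{j\in N'}A_j)$ for each $i\in N'$. It also violates the core, with $B=(W\cap\bigcup_{j\in N'}A_j)\cup\{c\}$. A feasible outcome that weakly dominates a core outcome is itself in the core. A non-empty core would therefore contain an efficient claim-free outcome. ∎

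**Remark 1.** With asymmetric weights, five voters and 13 projects suffice for every IPSC outcome to be strictly worse for all voters than some feasible outcome. In the instance of Proposition 3, merge each block into one voter. Merge the $m$ outsiders into one voter whose private project costs $m/5$. The proofs only use claims by unions of blocks, and the merged outsider's utility rises from $L-\frac{99}{5}$ to at least $L-12$.

**Remark 2.** The failure of efficiency does not require projects that are large relative to the budget. Add any number of voters, each approving only a new private project of cost $\frac15$, and raise $L$ by $\frac15$ for each of them. IPSC forces all the new projects, so every IPSC outcome is still dominated.

## 5 Measuring the Conflict

We first ask how much welfare is lost. Let $\mathrm{SW}(W)=\sum_i u_i(W)$. A comparison with the welfare optimum is uninformative. If one of two equally weighted voters approves only a very cheap project, and the other approves only a project of cost $L$, then IPSC forces the cheap one. The welfare ratio is unbounded, but this is an ordinary trade-off between two voters. We therefore count only welfare that could be gained without hurting anyone.

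**Definition 5 (Pareto loss).** The *Pareto loss* of a feasible outcome $W$ is 1 if $W$ is efficient. Otherwise, it is the maximum of $\mathrm{SW}(V)/\mathrm{SW}(W)$ over feasible outcomes $V$ that dominate $W$. Let $\rho(n)$ be the supremum, over approval instances with $n$ equally weighted voters, of the smallest Pareto loss of an IPSC outcome.

The corresponding quantity is 1 for EJR, and it is 1 for IPSC in multi-winner voting. In PB, our construction is optimal up to an additive constant.

**Proposition 4.** *For all $n\ge2$, we have $n-10^4\le\rho(n)\le n+2$.*

The upper bound comes from a dichotomy. Every such instance has an IPSC outcome that is either efficient or has welfare greater than $(n-1)L/n$.

We next ask how far entitlements must be reduced to restore efficiency. A constant-factor reduction is both necessary and sufficient.

**Proposition 5.** *(i) For every $\theta\in(6/7,1]$, there is an approval instance with equal weights in which every $\theta$-IPSC outcome is strictly worse for all voters than some feasible outcome.*

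*(ii) Every instance with equal weights and arbitrary weak rankings has an efficient $\frac1{32}$-IPSC outcome.*

Part (ii) is a short consequence of the theorem of Jiang, Munagala, and Wang (2020). Any improvement of their constant for general monotone preferences carries over.

## 6 Special Focus on Strict Rankings

The town relies on ties. For example, block $X$ belongs to two groups, $S_1$ and $S_3$, and neither group's set of commonly approved projects contains the other's. With strict rankings, the sets that a voter supports are nested, and the conflict disappears.

**Proposition 6.** *If all rankings are strict, possibly truncated, then an efficient IPSC outcome exists for all project costs and voter weights.*

The proof uses a recursive weakening of CPSC. A solid coalition may demand the cost of any set that it can afford, provided that this set also meets the demands attached to all smaller sets. Unlike the demands of CPSC, these demands can always be met together. They imply IPSC, and they survive Pareto improvements. We do not claim that the resulting procedure runs in polynomial time.

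## 7 Conclusion

When efficiency is measured in money spent, the exhaustiveness guaranteed by IPSC cannot be improved to Pareto efficiency in PB. With approval ballots, it cannot even be improved to weak Pareto efficiency, and the unavoidable welfare loss is a factor of $n\pm O(1)$ for equal weights. A designer must therefore choose between efficiency and axioms such as IPSC or EJR+ up to any project. Strict rankings avoid this choice.

Our results leave open the case of multi-winner voting with weak rankings, and the exact threshold for $\theta$ between $1/32$ and $6/7$. We also do not know how far the factor $15/14$ in Proposition 3 can be raised. We make no claim about utilities that count projects rather than money.

## Appendix

### Proof of Proposition 1

Let $F^\circ=F\setminus\{t\}$, and note that $w(F^\circ)$ is an integer. We say that $F$ *covers*

- $X$ if it contains $s$, or at least two of $x,q_1,q_2$;
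- $Y_k$ if it contains one of $y_k,q_k,r$;
- $Z$ if it contains one of $z,r,s$.

A block that is not covered has a $\theta$-claim. Indeed, an uncovered $Y_k$ or $Z$ has utility at most $\frac15$, so it claims $y_k$ or $z$, respectively. Suppose that $X$ is uncovered. If $x\notin F$, then $X$ has utility at most $2h+\frac15$ and claims $x$. If $x\in F$, then $X$ has utility at most $h+\frac15$ and claims $q_1$.

We begin with statement (i). Here $F$ covers all four blocks and $w(F^\circ)\le7h-2$. Since $t$ costs $\frac15$, it suffices to find a $j$ with $u_i(F^\circ)\le u_i(B_j)-1$ for all $i\in S_j$.

*Case 1: $s\in F$.* The other projects in $F^\circ$ cost at most $3h-1$ in total, so $r\notin F$. Hence $Y_1$ and $Y_2$ are covered by two distinct projects. If one of these were $q_1$ or $q_2$, the two would cost at least $3h$. So $y_1,y_2\in F$. The remaining amount $h-1$ pays for no further project in $F^\circ$, and thus $F^\circ=\{s,y_1,y_2\}$. This gives $4h-1$ to $X$ and $h$ to each $Y_k$, whereas $B_1$ gives them $4h$ and $2h$. Take $j=1$.

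*Case 2: $s\notin F$ and $q_1,q_2\in F$.* Then $r\notin F$, since $4h+(3h+1)>7h-2$. So $F^\circ$ gives each $Y_k$ at most $3h$ and gives $Z$ at most $h+1$. The set $B_2$ gives all of them $3h+1$. Take $j=2$.

*Case 3: $s\notin F$ and $F$ contains at most one of $q_1,q_2$.* Since $X$ is covered, $F$ contains $x$ and exactly one of $q_1,q_2$. So $F^\circ$ gives $X$ exactly $3h$. The set $F$ cannot contain both $r$ and $z$, since $3h+(4h+2)>7h-2$. So $F^\circ$ gives $Z$ at most $3h+1$, which is at most $4h-2$ because $h\ge3$. The set $B_3$ gives both blocks $4h-1$. Take $j=3$.

We now prove statement (ii). Here $F$ covers every block of $S_j$. We first show that $w(F^\circ)\ge w(B_j)$.

- *$j=1$.* If $q_1,q_2\in F$, the cost is at least $4h$. Otherwise, $X$ is covered by $\{s\}$ or by some $\{x,q_k\}$. Each of these sets costs at least $3h$ and leaves one of $Y_1,Y_2$ uncovered. Covering that block costs at least $h$ more, for a total of at least $4h$.
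- *$j=2$.* If $F$ contains $r$ or $s$, the cost is at least $3h+1$. Otherwise, $F$ contains $z$ and two distinct projects covering $Y_1$ and $Y_2$. These cost at least $3h+1$ in total.
- *$j=3$.* If $s\in F$, the cost is at least $4h-1$. Otherwise, $F$ spends at least $3h$ on $\{x,q_1,q_2\}$ and at least $h+1$ on $\{z,r\}$.

Suppose that $w(F)\le w(B_j)$. Then $t\notin F$. For $j=1,2,3$, the values of $\theta\,e(S_j)$ are $5h+\frac35$, $3h+1+\frac35$ and $4h+1+\frac25$. Each is at least $w(B_j)+\frac15$. So $S_j$ has a $\theta$-claim for $t$, a contradiction. ∎

### Proof of Proposition 2

Every proposal costs at most $4h$, so every large project costs at least $L-4h\ge9h$.

Suppose that $W$ contains the large project $P$ of a proposal $(S_j,B_j)$. The rest of $W$ costs at most $w(B_j)\le4h$, so it contains no other large project. The members of $S_j$ do not approve $P$. Thus all funded projects that they approve lie in the set $F$ of funded projects of their own town. Since $w(F)\le w(B_j)$, Proposition 1(ii) gives a $\theta$-claim by members of $S_j$ against $F$. This is also a $\theta$-claim against $W$, a contradiction.

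So $W$ contains no large project. An outsider whose private project is unfunded would then have utility zero and claim that project. Hence all these projects are funded.

Now let $F$ be the set of funded projects of a town with $w(F)<7h-1$. The voters of this town approve no other funded project, so no block has a $\theta$-claim against $F$. Let $j$ be given by Proposition 1(i), and let $P$ be the corresponding large project. The outcome $V=B_j\cup\{P\}$ costs exactly $L$. Every $i\in S_j$ has $u_i(V)=u_i(B_j)\ge u_i(W)+\frac45$.

Every other voter approves $P$, so she has $u_i(V)\ge L-4h\ge9h$. The town projects approved by $X$, $Y_k$ and $Z$ have total costs $9h-\frac45$, $6h+\frac65$ and $8h+\frac65$, respectively, and an outsider receives $\frac15$ from $W$. Hence $u_i(W)<9h$ for all voters. ∎

### Proof of Proposition 3

Take the city with $\theta=1$, $h=3$, one town of 99 voters, and $m=n-99$ outsiders. Then $L=n/5\ge40\ge13h$.

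Let $W$ be claim-free. By Proposition 2, it funds all private projects of the outsiders. So it spends at most $L-m/5=99/5<20=7h-1$ in the town. Let $j$ and $V$ be given by Proposition 2. Every voter strictly prefers $V$ to $W$, and the ratios are as follows.

- If $i\in S_j$, then $u_i(V)\le12$. Therefore $u_i(W)\le u_i(V)-\frac45\le\frac{14}{15}u_i(V)$.
- If $i$ is another town voter, then $u_i(V)\ge L-12\ge28$ and $u_i(W)\le99/5$.
- If $i$ is an outsider, then $u_i(V)\ge L-12=(n-60)/5$ and $u_i(W)=1/5$. ∎

### Proof of Proposition 4

We begin with the lower bound, which is trivial for $n<200$. For $n\ge200$, take the instance of Proposition 3, any IPSC outcome $W$, and the outcome $V$ constructed there. We have
$$\mathrm{SW}(W)\le\frac{n-99}{5}+99\cdot\frac{99}{5}\le\frac{n+9801}{5},\qquad \mathrm{SW}(V)\ge\frac{(n-99)(n-60)}{5}\ge\frac{n^2-159n}{5}.$$
Since $(n-9960)(n+9801)\le n^2-159n$, the Pareto loss of $W$ is at least $n-9960$.

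We now prove the upper bound. Rescale the costs so that $L=n$, which makes each voter's entitlement 1. Let $N_c$ be the set of voters who approve $c$. Call $c$ *affordable* if $w(c)\le|N_c|$. Only affordable projects can be claimed.

If no project is affordable, let $W=\emptyset$. Otherwise, let $q$ be a most expensive affordable project, and write $\kappa=w(q)$. We build $W$ by the payment process underlying Aziz and Lee's PB-EAR. Give each voter one unit of money, and let $N_q$ pay for $q$. While the supporters of some unfunded project hold enough money for it, let them buy it.

The resulting outcome is feasible and claim-free. Indeed, a group $N'$ has spent at most $w(W\cap\bigcup_{i\in N'}A_i)$, so a group with a claim for $c$ would still hold at least $w(c)$. Finally, add projects that have at least one supporter for as long as one fits.

*Case 1: some affordable project $c$ is not in $W$.* Since $c$ does not fit, $w(W)>n-w(c)\ge n-\kappa$. Every project in $W$ has a supporter, and $q$ has at least $\kappa$ supporters. Therefore
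$$\mathrm{SW}(W)\ge w(W)+\kappa(\kappa-1)>n-1+(\kappa-1)^2\ge n-1.$$
Extend $W$ to an exhaustive outcome. This outcome satisfies IPSC and has at least the same welfare. Every feasible outcome has welfare at most $n^2$, so the Pareto loss is at most $n^2/(n-1)\le n+2$.

*Case 2: $W$ contains every affordable project.* Let $V$ be an efficient outcome that weakly dominates $W$. Suppose that $(N',c)$ is a claim against $V$. Then $c$ is affordable and $c\notin V$.

Each $i\in N'$ approves $c$. Also, $u_i(V)\ge u_i(W)$, and $u_i(W)$ is at least the total cost of the affordable projects that $i$ approves. Since $V$ omits $c$, voter $i$ must approve some unaffordable project in $V$. Let $D$ be the set of unaffordable projects in $V\cap\bigcup_{i\in N'}A_i$. Then
$$|N'|\le\sum_{d\in D}|N_d|<w(D)\le w\Big(V\cap\bigcup_{i\in N'}A_i\Big),$$
which contradicts the claim. So $V$ is claim-free, and it extends to an efficient IPSC outcome. ∎

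### Proof of Proposition 5

We begin with statement (i). Since $\theta>6/7$, there is an integer $h\ge3$ with $6h+\frac95<\theta(7h-1)$. Take the city with three towns and no outsiders. Its budget is $L=3(6h+\frac95)/\theta\ge13h$. Any feasible outcome spends at most $L/3<7h-1$ in one of the towns. The statement now follows from Proposition 2.

For statement (ii), we use the following theorem of Jiang, Munagala, and Wang (2020). Suppose that each of $n$ voters has a weak order over subsets of $C$ in which every set is weakly preferred to its subsets. Then there is a feasible $W$ such that, for every non-empty $B\subseteq C$, fewer than $32\,w(B)\,n/L$ voters strictly prefer $B$ to $W$.

Let each voter compare outcomes lexicographically by the amounts spent on her top sets, starting with the smallest top set. These orders satisfy the hypothesis. Let $W$ be given by the theorem. Choose a feasible $V$ that all voters weakly prefer to $W$ and that is Pareto optimal for these orders. Domination in the sense of Definition 2 is a Pareto improvement for the lexicographic orders, so $V$ is efficient.

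Suppose that $(N',C',c)$ is a $\frac1{32}$-claim against $V$, and let $B=(V\cap\bar C')\cup\{c\}$. For $i\in N'$, let $U$ be her smallest top set containing $C'$. Then $U\subseteq\bar C'$. So $B$ spends at least as much as $V$ on every top set contained in $U$, and strictly more on $U$ itself. Thus every $i\in N'$ strictly prefers $B$ to $V$, and hence to $W$. But the claim states that $|N'|\ge32\,w(B)\,n/L$, a contradiction. So $V$ extends to an efficient $\frac1{32}$-IPSC outcome. ∎

### Proof of Proposition 6

For $T\subseteq C$, let $\sigma(T)$ be the entitlement of the group of voters for whom $T$ is a top set. Since rankings are strict, any set $C'$ in a claim is a top set of every member of the group, and $\bar C'=C'$. So a feasible $W$ is claim-free if and only if
$$w(W\cap T)+w(c)>\sigma(T)\qquad\text{for all } T\subseteq C \text{ and } c\in T\setminus W.$$

We define a *demand* $\tau(T)$ by induction on $|T|$. Call $B\subseteq T$ *admissible for $T$* if $w(B)\le\sigma(T)$ and $w(B\cap T')\ge\tau(T')$ for every $T'\subsetneq T$. Let $\tau(T)$ be the largest cost of a set that is admissible for $T$, or 0 if there is no such set. An outcome $W$ *meets all demands* if $w(W\cap T)\ge\tau(T)$ for every $T$.

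First, some feasible outcome meets all demands. Let $\mathcal M$ be the family of inclusion-maximal sets with positive demand. For each $T\in\mathcal M$, pick an admissible set $B_T$ of cost $\tau(T)$, and let $W=\bigcup_{T\in\mathcal M}B_T$. The top sets of a voter are nested, so at most one of them lies in $\mathcal M$. Hence
$$w(W)\le\sum_{T\in\mathcal M}\sigma(T)\le L.$$
Every set with positive demand is contained in some $T\in\mathcal M$, and $B_T$ meets its demand.

Second, let $V$ be an efficient outcome that weakly dominates $W$. A set $T$ with positive demand has $\sigma(T)>0$, so it is a top set of some voter. Therefore $V$ also meets all demands.

Finally, suppose that $c\in T\setminus V$ and $w(V\cap T)+w(c)\le\sigma(T)$. Then $(V\cap T)\cup\{c\}$ is admissible for $T$. Its cost exceeds $w(V\cap T)\ge\tau(T)$, which contradicts the definition of $\tau(T)$. So $V$ is claim-free, and it extends to an efficient IPSC outcome. ∎
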